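# Backward Linear-Quadratic Mean Field Games at Resonance: A Sharp Accuracy Threshold and an Endogenous Common Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the $N$-agent linear-quadratic game of Si and Shi, in which the states solve backward stochastic differential equations and exposure to the $j$-th Brownian motion is penalized with a weight $S_j$. Their direct method inverts the matrices $I+(\Sigma+K)S_j$. We ask what happens when these matrices become singular. We call this resonance; it can occur even when all the Riccati equations are globally solvable. Suppose that the data are regular, each terminal value is driven by its agent's own noise, the mean field solution is unique, and the resonances are simple and interior. We prove that the smallest Nash error among profiles whose state average has variance at most $v_N\gg1/N$ is $(\kappa^2+o(1))/(N^2v_N)$, with an explicit constant $\kappa$. Now let $\kappa>0$. Then there is no Nash equilibrium for large $N$, and the mean field solution is a mean-square limit of state averages of $\epsilon_N$-Nash equilibria if and only if $N^2\epsilon_N\to\infty$. For a fixed variance budget, the state averages of all asymptotically optimal profiles converge in law to one Gaussian process, independent of the agents' noises. In an explicit example this process is driven by a new Brownian motion.

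## 1 Introduction

Mean field games (MFGs) [7, 11] approximate games with many weakly coupled agents. The fixed point approach solves a limiting problem and then verifies an $\epsilon$-Nash property. The direct approach solves the $N$-agent game and then lets $N\to\infty$. For forward linear-quadratic (LQ) models, the success of the direct approach has been characterized by the global solvability of Riccati equations [9, 12], and decentralized strategies with Nash error $O(1/N)$ are known [8]. For general models, limits of $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$ are weak, possibly random, MFG solutions [5, 10]. When the MFG has several solutions, exact $N$-agent equilibria may miss some of them [15] or select among them at random [2].

In backward LQ problems the state solves a backward stochastic differential equation (BSDE) [13, 16]. The corresponding MFGs were treated by the fixed point approach in [3, 6], by the direct approach in Si and Shi [17], and with decentralized deviations in [18]. In [17] every agent pays $\|z_{ij}\|^2_{S_j}$ for its exposure to the noise $W_j$. As a result, Proposition 3.1 of [17] contains the inverse of
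$$I+(\Sigma+K)S_j,$$
where $\Sigma$ and $K$ solve Riccati equations that do not involve $S_j$. Since $\Sigma+K$ need not be symmetric, this inverse may fail to exist. How close to equilibrium can the agents then get, and what does the population look like when they do?

Under the assumptions of Section 2, and with deviations allowed to use full information, our contributions are as follows.

- We find the sharp trade-off between the Nash error $\epsilon$ and the variance $v\gg1/N$ of the state average: $N^2\epsilon v\to\kappa^2$ (Theorem 4.3). When $\kappa>0$, the *unique* mean field solution cannot be approached in mean square by $O(N^{-2})$-Nash equilibria.
- We determine when the variance must be generated. The rescaled Nash error is asymptotically at least a $\chi^2$-type functional of its distribution over time. If $\kappa>0$, this bound is attained on the support of an explicit resonance measure (Theorem 4.2).
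- For $\kappa>0$, all asymptotically optimal profiles generate the same Gaussian common noise (Theorem 4.4). Its intensity is computed from the empirical law of the weights $S_j$.
- We give an example with $\kappa>0$ in which all Riccati equations of [17] are globally solvable for every $N$. Thus the existence statements in Remark 3.1 and Theorem 3.2 of [17] need a further hypothesis. Proposition 3.1 below provides one.

Several tools are classical. Determinant conditions on a transition matrix for the solvability of linear forward-backward equations go back to Yong [19], and approximate solvability to Ma and Yong [14]. Two-parameter martingale representations are standard for backward Volterra equations [20]. Our strategies are a form of Tikhonov regularization [4]. A critical tolerance of order $N^{-2}$ also appears in [1], for deviations by coalitions. To our knowledge, the trade-off, its constant and the limit theorem are new.

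Section 2 states the problem. Section 3 reduces it to a least squares problem and constructs the strategies. Section 4 contains the asymptotic results, Section 5 the examples, and Section 6 the conclusion.

## 2 Problem formulation

Fix $T>0$ and independent scalar Brownian motions $W_1,W_2,\dots$. In the $N$-agent game, $\{\mathcal F_t\}$ is the augmented filtration of $W_1,\dots,W_N$, and $\mathcal U=L^2_{\mathcal F}(0,T;\mathbb R^k)$. We write $\|\cdot\|$ for $L^2$ norms, $\|a\|_Q^2=a^\top Qa$, and $a^{(N)}=\frac1N\sum_ia_i$. The set of positive semi-definite symmetric matrices is $\mathcal S^n_+$. Constants $c,C>0$ do not depend on $N$ or on the strategies.

As in [17], agent $\mathcal A_i$ chooses $u_i\in\mathcal U$. Its state satisfies
$$dx_i=(Ax_i+Bu_i)dt+\sum_{j=1}^Nz_{ij}dW_j,\qquad x_i(T)=\xi_i,\tag{2.1}$$
and its cost is
$$
\begin{aligned}
\mathcal J_i(u_i;u_{-i})=\frac12\mathbb E\Big[&\int_0^T\Big(\|x_i-\Gamma_1x^{(N)}-\eta_1\|_Q^2+\|u_i\|_R^2+\sum_{j=1}^N\|z_{ij}\|_{S_j}^2\Big)dt\\
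&+\|x_i(0)-\Gamma_0x^{(N)}(0)-\eta_0\|_G^2\Big].
\end{aligned}\tag{2.2}
$$
For a profile $u\in\mathcal U^N$, define the Nash error and the variance of the state average by
$$\epsilon(u)=\max_i\Big[\mathcal J_i(u_i;u_{-i})-\inf_{w\in\mathcal U}\mathcal J_i(w;u_{-i})\Big],\qquad \mathcal V(u)=\mathbb E\int_0^T|x^{(N)}-\mathbb Ex^{(N)}|^2dt.$$
The profile is an $\epsilon$-Nash equilibrium if $\epsilon(u)\le\epsilon$. To record when the variance is generated, let $\nu_u$ be the measure on $[0,T]$ with
$$\nu_u([0,s])=\mathbb E\int_0^T\big|\mathbb E[x^{(N)}(t)\mid\mathcal F_s]-\mathbb Ex^{(N)}(t)\big|^2dt.$$
Its total mass is $\mathcal V(u)$.

**Problem 2.1.** Find the asymptotics of $\epsilon_N^*(v)=\inf\{\epsilon(u):u\in\mathcal U^N,\ \mathcal V(u)\le v\}$.

**Problem 2.2.** Find the limit of $x^{(N)}$ along profiles that asymptotically attain this infimum.

**Assumption 2.1.** The functions $A,B,Q,R,\Gamma_1,\eta_1$ are deterministic and continuous, with $R>0$, $Q\ge0$ and $G\ge0$. The weights $S_j$ lie in a compact set $\mathcal K\subset C^1([0,T];\mathcal S_+^n)$, and $\frac1N\sum_{j\le N}\delta_{S_j}$ converges weakly to a probability measure $\mu$.

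**Assumption 2.2.** Each $\xi_i$ is the same square integrable functional of $W_i$. In the representation $\xi_i=\mathbb E\xi_1+\int_0^T\theta_idW_i$, the map $s\mapsto\theta_i(s)\in L^2(\Omega)$ is continuous. We put $\Theta(s)=\mathbb E[\theta_1(s)\theta_1(s)^\top]$.

We use a parameter $\alpha\in[0,1]$, equal to $1/N$ in the game and to $0$ in the limit. Set $D=BR^{-1}B^\top$ and
$$Q_\alpha=(I-\alpha\Gamma_1)^\top Q(I-\Gamma_1),\qquad \hat Q_\alpha=(I-\alpha\Gamma_1)^\top Q(I-\alpha\Gamma_1).$$
Define $G_\alpha,\hat G_\alpha$ in the same way from $G,\Gamma_0$. Let $\Phi(t,s)$, with $n\times n$ blocks $\Phi_{ab}$, be the transition matrix of
$$\dot y=Ay-Dq,\qquad\dot q=-Q_\alpha y-A^\top q.\tag{2.3}$$
For $S\in\mathcal K$ define
$$
\begin{gathered}
Y(t,s)=\Phi_{11}(t,s)-\Phi_{12}(t,s)S(s),\qquad\Delta(s)=Y(T,s),\qquad\mathcal O(s)=\int_s^TY(t,s)^\top Y(t,s)dt,\\
\mathcal M(s)=\int_s^T\big[\Phi_{11}(T,t)D\Phi_{11}(T,t)^\top+\Phi_{12}(T,t)\hat Q_\alpha\Phi_{12}(T,t)^\top\big]dt+\Phi_{12}(T,s)S(s)\Phi_{12}(T,s)^\top.
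\end{gathered}\tag{2.4}
$$
These matrices and $\dot\Delta$ are jointly continuous in the time variables and $(\alpha,S)$. We write $\Delta(s;\alpha,S)$ when needed. A subscript $j$, as in $\Delta_j$, means $(\alpha,S)=(1/N,S_j)$.

**Assumption 2.3.** For $\alpha=0$, the matrix $\Phi_{11}(T,0)-\Phi_{12}(T,0)G_0$ is invertible.

Equivalently, the consistency system of the MFG,
$$\left\{\begin{aligned}&\dot x_0=Ax_0-Dp_0,&&x_0(T)=\mathbb E\xi_1,\\&\dot p_0=-Q_0x_0-A^\top p_0+Q\eta_1,&&p_0(0)=-G_0x_0(0)+G\eta_0,\end{aligned}\right.\tag{2.5}$$
has a unique solution. We call $x_0$ the mean field solution.

The *resonance times* of $S$ are the elements of $\mathcal T(S)=\{s\in[0,T]:\det\Delta(s;0,S)=0\}$. Since $\Delta(T)=I$, the time $T$ is never resonant.

**Assumption 2.4.** For each $S\in\mathcal K$, the zeros of $\det\Delta(\cdot\,;0,S)$ are simple, and $0\notin\mathcal T(S)$.

Let $s\in\mathcal T(S)$. Jacobi's formula gives $\operatorname{tr}(\operatorname{adj}\Delta\,\dot\Delta)\neq0$ at $s$. Hence $\Delta(s)$ has rank $n-1$. If $\ell^\top\Delta(s)=0$ and $\Delta(s)r=0$ with $\ell,r\ne0$, then $\operatorname{adj}\Delta(s)$ is a nonzero multiple of $r\ell^\top$, and $\ell^\top\dot\Delta(s)r\ne0$. By Lemma 3.3 below, we may normalize so that $r^\top\mathcal O(s)r=1$ and $2\ell^\top\mathcal M(s)\ell=1$. With $\alpha=0$, put
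$$\kappa(s,S)=\frac{\pi\,\ell^\top\Theta(s)\ell}{2\,|\ell^\top\dot\Delta(s)r|},\qquad\phi_{s,S}(t)=1_{\{t\ge s\}}Y(t,s)r.\tag{2.6}$$
Note that $\|\phi_{s,S}\|=1$. The *resonance measure* and its mass are
$$\rho=\int_{\mathcal K}\sum_{s\in\mathcal T(S)}\kappa(s,S)\,\delta_s\ \mu(dS),\qquad\kappa=\rho([0,T]).\tag{2.7}$$
Thus $\kappa>0$ exactly when a set of weights of positive $\mu$-measure has a resonance with $\ell^\top\Theta\ell>0$.

## 3 Design of the strategies

### 3.1 Reduction to the averages

For any profile, define $p_i$ by the adjoint equation of [17],
$$\left\{\begin{aligned}dp_i&=-\big[A^\top p_i+(I-\alpha\Gamma_1)^\top Q(x_i-\Gamma_1x^{(N)}-\eta_1)\big]dt-\sum_jS_jz_{ij}dW_j,\\p_i(0)&=-(I-\alpha\Gamma_0)^\top G\big(x_i(0)-\Gamma_0x^{(N)}(0)-\eta_0\big),\end{aligned}\right.\tag{3.1}$$
and put $g_i=Ru_i+B^\top p_i$. Let $(x^w,z_j^w)$ solve (2.1) with control $w$ and terminal value $0$. The standard BSDE estimate gives $\sup_t\mathbb E|x^w(t)|^2+\sum_j\|z^w_j\|^2\le C\|w\|^2$. Hence
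$$\langle\mathbf Hw,w\rangle=\mathbb E\int_0^T\Big(\|x^w\|^2_{\hat Q_\alpha}+\|w\|_R^2+\sum_j\|z_j^w\|_{S_j}^2\Big)dt+\|x^w(0)\|^2_{\hat G_\alpha}$$
defines a self-adjoint operator on $\mathcal U$ with $c\le\mathbf H\le C$.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold. Every profile satisfies*
$$\epsilon(u)\ge\tfrac12\langle\mathbf H^{-1}g^{(N)},g^{(N)}\rangle.$$
*For large $N$ and each $w\in\mathcal U$, there is exactly one profile with $u^{(N)}=w$ and $g_1=\dots=g_N$. Equality holds for this profile.*

*Proof.* Itô's formula for $\langle x^w,p_i\rangle$ gives
$$\mathcal J_i(u_i+w;u_{-i})-\mathcal J_i(u_i;u_{-i})=\langle g_i,w\rangle+\tfrac12\langle\mathbf Hw,w\rangle.$$
Therefore $\epsilon(u)=\max_i\frac12\langle\mathbf H^{-1}g_i,g_i\rangle$. Convexity gives the inequality, with equality when all $g_i$ coincide.

Subtracting the averages from (2.1) and (3.1) gives
$$g_i-g^{(N)}=\mathbf L(u_i-u^{(N)})+\mathbf F(\xi_i-\xi^{(N)}),$$
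where $\mathbf L,\mathbf F$ are bounded linear operators that do not depend on $i$. By Itô's formula, $\langle\mathbf Lw,w\rangle$ is obtained from $\langle\mathbf Hw,w\rangle$ by replacing $\hat Q_\alpha,\hat G_\alpha$ with $(I-\alpha\Gamma_1)^\top Q$ and $(I-\alpha\Gamma_0)^\top G$. So $\langle\mathbf Lw,w\rangle\ge(c-C/N)\|w\|^2$, and $\mathbf L$ is invertible for large $N$ by the Lax–Milgram theorem. The required profile is $u_i=w-\mathbf L^{-1}\mathbf F(\xi_i-\xi^{(N)})$. ∎

Next we split each process according to the time at which information arrives. By martingale representation in the Hilbert space $L^2(0,T)$, an adapted square integrable process has a unique representation
$$w(t)=\mathbb Ew(t)+\sum_j\int_0^tw_j(s,t)dW_j(s),\qquad\|w\|^2=\|\mathbb Ew\|^2+\sum_j\mathbb E\int_0^T\|w_j(s)\|^2ds.\tag{3.2}$$
The *kernel* $w_j(s)=w_j(s,\cdot)\in L^2(s,T)$ is progressively measurable in $s$. Conversely, any mean and any such square integrable kernels define an adapted process. If $dX=b\,dt+\sum_j\sigma_jdW_j$, the stochastic Fubini theorem gives
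$$X_j(s,t)=\sigma_j(s)+\int_s^tb_j(s,t')dt',\qquad s\le t\le T.\tag{3.3}$$

For $h\in L^2(s,T;\mathbb R^k)$, let $y^h$ solve $\dot y^h=Ay^h+Bh$ with $y^h(T)=0$. Define a self-adjoint operator $H(s)$ and a map $\mathcal C(s)$ by
$$\langle Hh,h\rangle=\int_s^T\big(\|y^h\|^2_{\hat Q_\alpha}+\|h\|_R^2\big)dt+\|y^h(s)\|^2_{S(s)},\qquad\mathcal Ch=\int_s^T\Phi_{11}(T,t)BR^{-1}h(t)dt.$$
Then $c\le H\le C$ uniformly in $(s,\alpha,S)$.

For a profile $u$, write $z_j=\frac1N\sum_iz_{ij}$, and let $y_j,\gamma_j$ be the kernels of $x^{(N)},g^{(N)}$. Put
$$\mathcal R(u)=\frac12\sum_j\mathbb E\int_0^T\langle H_j^{-1}\gamma_j,\gamma_j\rangle ds.$$

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) For every profile, $\nu_u(ds)=\sum_j\mathbb E\|y_j(s)\|^2ds$ and $\epsilon(u)\ge\mathcal R(u)+c\|\mathbb Eg^{(N)}\|^2$. Moreover, for almost every $(s,\omega)$,*
$$\Delta_j(s)z_j(s)+\mathcal C(s)\gamma_j(s)=\theta_j(s)/N,\tag{3.4}$$
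$$\|y_j(s)-Y_j(\cdot,s)z_j(s)\|\le C\|\gamma_j(s)\|.\tag{3.5}$$

*(ii) Let Assumption 2.3 also hold, and let $N$ be large. Every profile satisfies*
$$\sup_t|\mathbb Ex^{(N)}(t)-x_0(t)|\le C\big(N^{-1}+\epsilon(u)^{1/2}\big).\tag{3.6}$$
*Every progressively measurable square integrable family $(z_j,\gamma_j)_{j\le N}$ satisfying (3.4) comes from a profile with $\epsilon(u)=\mathcal R(u)$.*

*Proof.* (i) The formula for $\nu_u$ is Itô's isometry. By (3.3), the kernel of $x^w$ is $y^h$ with $h=w_j(s)$, and $z_j^w(s)=y^h(s)$. The value $x^w(0)$ depends only on $\mathbb Ew$. So, in the decomposition (3.2), $\mathbf H$ is the orthogonal sum of an operator on the means and the operators $H_j(s)$ on the kernels. Lemma 3.1 now gives the bound on $\epsilon(u)$.

Let $q_j$ be the kernel of $p^{(N)}$. Average (2.1) and (3.1), substitute $u^{(N)}=R^{-1}(g^{(N)}-B^\top p^{(N)})$, and use (3.3). As functions of $t\in[s,T]$, the kernels satisfy
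$$\left\{\begin{aligned}&\dot y_j=Ay_j-Dq_j+BR^{-1}\gamma_j,&&y_j(s,s)=z_j(s),\\&\dot q_j=-Q_\alpha y_j-A^\top q_j,&&q_j(s,s)=-S_j(s)z_j(s),\end{aligned}\right.\tag{3.7}$$
and $y_j(s,T)=\theta_j(s)/N$. Variation of constants gives (3.4) and (3.5).

(ii) The means $(\mathbb Ex^{(N)},\mathbb Ep^{(N)})$ solve (2.5) with coefficients changed by $O(1/N)$ and with the extra term $BR^{-1}\mathbb Eg^{(N)}$ in the first equation. The shooting matrix $\Phi_{11}(T,0)-\Phi_{12}(T,0)G_\alpha$ has a bounded inverse for large $N$. Together with (i), this gives (3.6).

Given $(z_j,\gamma_j)$, let $(\bar x,\bar p)$ solve this system for the means with $\mathbb Eg^{(N)}=0$, and solve (3.7) forward in time. Let $w$ have mean $-R^{-1}B^\top\bar p$ and kernels $w_j=R^{-1}(\gamma_j-B^\top q_j)$. Take the profile of Lemma 3.1 with $u^{(N)}=w$.

The kernel of its state average solves $\dot y=Ay+Bw_j$ with $y(T)=\theta_j(s)/N$. By (3.4), so does $y_j$, and hence the two coincide. The profile therefore has the prescribed $z_j$, then the constructed $q_j$, and then the prescribed $\gamma_j$. The same argument identifies its means with $(\bar x,\bar p)$. So $\mathbb Eg^{(N)}=0$ and $\epsilon(u)=\mathcal R(u)$. ∎

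**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) Suppose that $\dot P=AP+PA^\top+PQ_\alpha P-D$, $P(T)=0$, has a solution on $[0,T]$. This is the equation of $\Sigma+K$ in [17]. Then $\Phi_{11}(T,s)$ is invertible and*
$$\Delta(s)=\Phi_{11}(T,s)\big(I+P(s)S(s)\big).$$

*(ii) If no $S\in\mathcal K$ has a resonance time, then for large $N$ there is a unique Nash equilibrium. It satisfies $\mathbb E\int_0^T|x^{(N)}-x_0|^2dt=O(1/N)$.*

*Proof.* (i) Along (2.3), $\varphi=y-Pq$ satisfies $\dot\varphi=(A+PQ_\alpha)\varphi$ and $\varphi(T)=y(T)$. So $y(T)$ is an invertible matrix applied to $y(s)-P(s)q(s)$. That matrix must be $\Phi_{11}(T,s)$.

(ii) By compactness, the $\Delta_j^{-1}$ are uniformly bounded for large $N$. Apply Lemma 3.2(ii) with $\gamma_j=0$ and $z_j=\Delta_j^{-1}\theta_j/N$. This gives an equilibrium, and (3.5) and (3.6) give the estimate. In any equilibrium all $g_i$ vanish. This determines the means and, through (3.4) and (3.7), the kernels of $u^{(N)}$. Lemma 3.1 then determines the profile. ∎

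**Remark 3.1.** If $\Delta(s;0,S)r=0$, the solution of (2.3) starting from $(r,-S(s)r)$ satisfies
$$r^\top S(s)r+\int_s^T(q^\top Dq+y^\top Q_0y)dt=0.$$
When $Q_0+Q_0^\top\ge0$, this forces $Dq=0$, then $y=0$ and $r=0$. So monotone couplings, such as the numerical example of [17], have no resonance.

### 3.2 The regularized strategies

At a resonance, equation (3.4) can be met by a large $z_j$, which costs variance, or by a nonzero $\gamma_j$, which costs Nash error. We balance the two. For $0<\delta\le1$ and $s<T$, put
$$\Lambda=\Delta\mathcal O^{-1}\Delta^\top+2\delta^2\mathcal M,\qquad Z=\mathcal O^{-1}\Delta^\top\Lambda^{-1}.\tag{3.8}$$

**Lemma 3.3.** *Let Assumption 2.1 hold. Then $\mathcal O(s)>0$ for $s<T$, and $\mathcal M=\mathcal CH\mathcal C^*$. Uniformly in $(s,\alpha,S,\delta)$,*
$$\Delta\Delta^\top+\mathcal M\ge cI,\qquad\Lambda\ge c(\Delta\Delta^\top+\delta^2I),\qquad|Z|^2\le C(1+|\Lambda^{-1}|).$$

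*Proof.* The first claim follows from $Y(s,s)=I$. For $\ell\in\mathbb R^n$, let $h=\mathcal C^*\ell=R^{-1}B^\top\Phi_{11}(T,\cdot)^\top\ell$. Since
$$\partial_t\Phi_{12}(T,t)=\Phi_{11}(T,t)D+\Phi_{12}(T,t)A^\top,$$
we have $y^h=\Phi_{12}(T,\cdot)^\top\ell$. Hence $\langle Hh,h\rangle=\ell^\top\mathcal M\ell$.

If $\ell^\top\mathcal M\ell=0$, then $h=0$, and so $\Phi_{12}(T,s)^\top\ell=0$. If also $\Delta^\top\ell=0$, then $\Phi_{11}(T,s)^\top\ell=0$. As $\Phi(T,s)$ is invertible, $\ell=0$. Compactness gives the first inequality. The second follows because $\mathcal O^{-1}\ge cI$.

Away from $T$, the third follows from $Z^\top\mathcal OZ\le\Lambda^{-1}$ and $\mathcal O\ge cI$. Near $T$, both $\Delta^{-1}$ and $\Lambda^{-1}$ are bounded, and $Z=\Delta^{-1}(I-2\delta^2\mathcal M\Lambda^{-1})$. ∎

Now let $\delta:[0,T]\to(0,1]$ be continuous, use $\delta(s)$ in (3.8), and set
$$\hat z_j=\frac1NZ_j\theta_j,\qquad\hat\gamma_j=\frac{2\delta^2}NH_j\mathcal C^*\Lambda_j^{-1}\theta_j.\tag{3.9}$$
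By Lemma 3.3 these processes are square integrable and satisfy (3.4). Let $\hat u^\delta$ be the profile given by Lemma 3.2(ii).

It is convenient to replace $\nu_u$ by $\tilde\nu_u(ds)=\sum_j\mathbb E\|z_j(s)\|^2_{\mathcal O_j}ds$. By (3.5) and Lemma 3.2(i), every bounded Borel function $\chi\ge0$ satisfies
$$\Big|\Big(\int\chi\,d\nu_u\Big)^{1/2}-\Big(\int\chi\,d\tilde\nu_u\Big)^{1/2}\Big|\le C\big(\epsilon(u)\sup\chi\big)^{1/2}.\tag{3.10}$$

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold and let $N$ be large. Every profile satisfies*
$$\epsilon(u)+\int\delta^2d\tilde\nu_u\ge\frac1{N^2}\sum_j\int_0^T\delta^2\operatorname{tr}(\Lambda_j^{-1}\Theta)ds+\sum_j\mathbb E\int_0^T\delta^2\|z_j-\hat z_j\|^2_{\mathcal O_j}ds.\tag{3.11}$$
*Equality holds for $u=\hat u^\delta$, for which the last term vanishes.*

*Proof.* Fix $(j,s,\omega)$, drop the index $j$, and put $\lambda=\Lambda^{-1}\theta/N$. Expanding around $(\hat z,\hat\gamma)$ gives
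$$
\begin{aligned}
\tfrac12\langle H^{-1}\gamma,\gamma\rangle+\delta^2\|z\|_{\mathcal O}^2={}&\delta^2\lambda^\top\Lambda\lambda+2\delta^2\lambda^\top\big[\Delta(z-\hat z)+\mathcal C(\gamma-\hat\gamma)\big]\\
&+\tfrac12\langle H^{-1}(\gamma-\hat\gamma),\gamma-\hat\gamma\rangle+\delta^2\|z-\hat z\|^2_{\mathcal O}.
\end{aligned}
$$
The square bracket vanishes by (3.4). Take expectations, integrate, sum over $j$, and apply Lemma 3.2. ∎

## 4 The asymptotic analysis

We begin with a lower bound that needs neither Assumption 2.3 nor Assumption 2.4.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\beta>0$. Suppose that at least $\beta N$ indices $j\le N$ admit a time $s_j$ and a unit vector $\ell_j$ with $\ell_j^\top\Delta(s_j;0,S_j)=0$ and $\ell_j^\top\Theta(s_j)\ell_j\ge\beta$. Then, with constants depending on $\beta$ and the data,*
$$\epsilon_N^*(v)\ge\frac c{N^2v}\qquad\text{for }\ \frac CN\le v\le c.$$

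*Proof.* Choose $h_0>0$ such that $\Delta$ is invertible on $[T-2h_0,T]$ for all $(\alpha,S)$, and $\Theta$ oscillates by at most $\beta/2$ on intervals of length $h_0$. Let $1/N\le h\le h_0$ and $s\in[s_j,s_j+h]$. Then $\mathcal O_j(s)\ge cI$. Since $\Delta$ is Lipschitz in $(s,\alpha)$, we also have $|\ell_j^\top\Delta_j(s)|\le Ch$.

Multiply (3.4) by $\ell_j^\top$ and use (3.5):
$$\frac\beta{2N^2}\le C\,\mathbb E\big(h^2\|y_j(s)\|^2+\|\gamma_j(s)\|^2\big).$$
Integrating and summing gives $2c_1h/N\le h^2\mathcal V(u)+\epsilon(u)$ for some $c_1>0$. If $\mathcal V(u)\le v$ and $c_1/(h_0N)\le v\le c_1$, the choice $h=c_1/(Nv)$ is allowed. It yields $\epsilon(u)\ge c_1^2/(N^2v)$. ∎

The sharp constant comes from the next lemma.

**Lemma 4.1.** *Let Assumptions 2.1, 2.2 and 2.4 hold. Let $f>0$ be continuous, let $0<\delta_N\to0$, and take $\delta=\delta_Nf$ in (3.8). For every continuous symmetric matrix function $\Psi(s;\alpha,S)$,*
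$$\frac{\delta_N}N\sum_j\int_0^Tf^2\operatorname{tr}(\Lambda_j^{-1}\Theta)ds\to2\int f\,d\rho,\tag{4.1}$$
$$\frac{\delta_N}N\sum_j\int_0^T\operatorname{tr}(\Psi_jZ_j\Theta Z_j^\top)ds\to\int_{\mathcal K}\sum_{s\in\mathcal T(S)}\frac{\kappa(s,S)}{f(s)}\,r^\top\Psi(s;0,S)r\ \mu(dS).\tag{4.2}$$
*Moreover,*
$$\max_j\delta_N\int_0^T|Z_j|^2ds=O(1),\qquad\max_j\delta_N^{1/2}\int_0^T|Z_j|ds\to0.\tag{4.3}$$

*Proof.* First consider a single weight $S^N\to S$ in $\mathcal K$, along any subsequence of the integers, and evaluate all matrices at $(1/N,S^N)$. The determinant of $\Delta$ converges in $C^1[0,T]$, and the zeros of its limit are simple and interior. So for large $N$ it has exactly one zero near each point of $\mathcal T(S)$, and no others.

Let $d_N(s)$ be the distance from $s$ to these zeros, with $d_N=1$ if there are none. Then $|\det\Delta|\ge c\,d_N$, so $|\Delta^{-1}|\le C/d_N$. Lemma 3.3 gives
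$$|\Lambda^{-1}|+|Z|^2\le\frac C{d_N^2+\delta_N^2}.\tag{4.4}$$

Let $s_N\to s_*\in\mathcal T(S)$ be one of the zeros. Put $a=\ell^\top\dot\Delta(s_*;0,S)r$ and $f_*=f(s_*)$. Fix $\tau\neq0$ and evaluate at $s=s_N+\delta_N\tau$. Cramer's rule, the mean value theorem and Jacobi's formula give
$$V:=\delta_N\Delta^{-1}\to\frac{r\ell^\top}{a\tau}.$$
By the normalization of $\ell$,
$$U:=\mathcal O^{-1}+2f^2V\mathcal MV^\top\to U_*:=\mathcal O_*^{-1}+\frac{f_*^2}{a^2\tau^2}rr^\top,$$
where $\mathcal O_*=\mathcal O(s_*;0,S)$. By the normalization of $r$, we have $U_*\mathcal O_*r=\big(1+f_*^2/(a\tau)^2\big)r$. Since $\Lambda=\Delta U\Delta^\top$, it follows that
$$\delta_N^2\Lambda^{-1}=V^\top U^{-1}V\to\frac{\ell\ell^\top}{a^2\tau^2+f_*^2},\qquad\delta_NZ=\mathcal O^{-1}U^{-1}V\to\frac{a\tau\,r\ell^\top}{a^2\tau^2+f_*^2}.$$

In a fixed small neighborhood of $s_*$, substitute $s=s_N+\delta_N\tau$. By (4.4), dominated convergence applies with the bound $C/(1+\tau^2)$. The complement of these neighborhoods contributes $O(\delta_N)$. We have
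$$\int_{\mathbb R}\frac{d\tau}{a^2\tau^2+f_*^2}=\frac\pi{|a|f_*},\qquad\int_{\mathbb R}\frac{a^2\tau^2\,d\tau}{(a^2\tau^2+f_*^2)^2}=\frac\pi{2|a|f_*}.$$
Therefore
$$
\begin{aligned}
\delta_N\int_0^Tf^2\operatorname{tr}(\Lambda^{-1}\Theta)ds&\to2\sum_{s\in\mathcal T(S)}f(s)\kappa(s,S),\\
\delta_N\int_0^T\operatorname{tr}(\Psi Z\Theta Z^\top)ds&\to\sum_{s\in\mathcal T(S)}\frac{\kappa(s,S)}{f(s)}\,r^\top\Psi(s;0,S)r.
\end{aligned}
$$
This holds whenever $S^N\to S$ along a subsequence. As $\mathcal K$ is compact, the limits are continuous in $S$ and the convergence is uniform on $\mathcal K$. Averaging over $j$ gives (4.1) and (4.2).

Finally, (4.4) gives $\int|Z|^2ds\le C/\delta_N$ and $\int|Z|ds\le C\log(1/\delta_N)$ along every such sequence. Compactness then gives (4.3). ∎

For a finite measure $\nu$ on $[0,T]$, define
$$\mathcal E(\nu)=\int\Big(\frac{d\rho}{d\nu}\Big)^2d\nu\quad\text{if }\rho\ll\nu,\qquad\mathcal E(\nu)=+\infty\quad\text{otherwise}.$$
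We use the standard variational formula
$$\mathcal E(\nu)=\sup\Big\{2\int f\,d\rho-\int f^2d\nu:\ f>0\text{ continuous}\Big\}.\tag{4.5}$$
Completing the square shows that the supremum is at most $\mathcal E(\nu)$. For the converse, approximation in $L^2(\rho+\nu)$ allows any bounded Borel $f\ge0$. Take $f=\min(d\rho/d\nu,m)$ if $\rho\ll\nu$. Otherwise take $m$ times the indicator of a $\nu$-null set charged by $\rho$. Then let $m\to\infty$.

**Theorem 4.2.** *Let Assumptions 2.1–2.4 hold, and let $Nv_N\to\infty$.*

*(i) If profiles $u^N$ satisfy $\nu_{u^N}/v_N\to\nu$ weakly, then*
$$\liminf_{N\to\infty}N^2v_N\,\epsilon(u^N)\ge\mathcal E(\nu).$$
*If the left side is finite, then $\nu$ is supported in the closed set $\mathcal T=\bigcup_{S\in\mathcal K}\mathcal T(S)$.*

*(ii) Let $\kappa>0$, $\mathcal E(\nu)<\infty$ and $\operatorname{supp}\nu\subset\operatorname{supp}\rho$. Then there are profiles with $\nu_{u^N}/v_N\to\nu$ weakly and $N^2v_N\,\epsilon(u^N)\to\mathcal E(\nu)$.*

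*Proof.* Put $\delta_N=1/(Nv_N)$ and $\delta=\delta_Nf$, where $f>0$ is continuous. Multiply (3.11) by $N^2v_N$ and use (4.1):
$$N^2v_N\,\epsilon(u^N)+\frac1{v_N}\int f^2d\tilde\nu_{u^N}\ge2\int f\,d\rho+o(1)+\frac1{v_N}\sum_j\mathbb E\int_0^Tf^2\|z_j-\hat z_j\|^2_{\mathcal O_j}ds.\tag{4.6}$$
If $N^2v_N\epsilon(u^N)$ is bounded, then
$$\epsilon(u^N)/v_N=O(\delta_N^2)\to0.\tag{4.7}$$
In that case (3.10) shows that $\nu_{u^N}/v_N$ and $\tilde\nu_{u^N}/v_N$ have the same weak limits.

(i) We may assume that the lower limit is finite, and pass to a subsequence attaining it. The inequality then follows from (4.5) and (4.6). On a compact set $F$ disjoint from $\mathcal T$, the $\Delta_j^{-1}$ are uniformly bounded for large $N$. So (3.4) and (3.5) give
$$\nu_{u^N}(F)\le C\big(N^{-1}+\epsilon(u^N)\big)=o(v_N).$$
This proves the claim about the support.

(ii) For $u^N=\hat u^{\delta_Nf}$, (4.6) is an equality without its last term. In particular, (4.7) holds. Formula (4.2) with $\Psi=\chi\mathcal O$, for continuous $\chi$, shows that $\tilde\nu_{u^N}/v_N\to f^{-1}\rho$. Therefore
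$$\frac{\nu_{\hat u^{\delta_Nf}}}{v_N}\to\frac1f\,\rho,\qquad N^2v_N\,\epsilon(\hat u^{\delta_Nf})\to\int f\,d\rho.\tag{4.8}$$

It remains to approximate $\nu$. Let $(\chi_b)$ be the partition of unity by piecewise linear hat functions with mesh $T/m$. Put $c_b=\int\chi_bd\nu\big/\int\chi_bd\rho$ when the denominator is positive. Then $c_b>0$, since $\rho\ll\nu$. When the denominator vanishes, so does the numerator, by the support condition, and we put $c_b=1$.

Let $f_m=(\sum_bc_b\chi_b)^{-1}$. The measures $c_b\chi_b\rho$ and $\chi_b\nu$ have equal mass and lie in the same interval of length at most $2T/m$. Hence $f_m^{-1}\rho\to\nu$. By Jensen's inequality and the Cauchy–Schwarz inequality, omitting the terms $0/0$,
$$\int f_m\,d\rho\le\sum_b\frac{(\int\chi_bd\rho)^2}{\int\chi_bd\nu}\le\mathcal E(\nu).$$
Apply (4.8) to each $f_m$ and take a diagonal sequence. Part (i) gives the matching lower bound. ∎

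**Remark 4.1.** Suppose that $\mathcal K=\operatorname{supp}\mu$ and that all $\kappa(s,S)$ are positive. Simple zeros depend continuously on $S$, so $\mathcal T=\operatorname{supp}\rho$. If $\kappa>0$, Theorem 4.2 then characterizes all limits $\nu$ that can be reached with bounded rescaled error, and gives the least error for each. The condition $\rho\ll\nu$ says that variance must be generated on every set of times charged by $\rho$.

We can now solve Problem 2.1.

**Theorem 4.3.** *Let Assumptions 2.1–2.4 hold. For every sequence with $Nv_N\to\infty$,*
$$\lim_{N\to\infty}N^2v_N\,\epsilon_N^*(v_N)=\kappa^2.\tag{4.9}$$
*If $\kappa>0$, the following also hold.*

*(i) For all large $N$ the game has no Nash equilibrium.*

*(ii) If $\limsup N^2\epsilon(u^N)\le L<\infty$, then $\liminf\mathcal V(u^N)\ge\kappa^2/L$, where $\kappa^2/0=\infty$.*

*(iii) Let $\epsilon_N>0$. There are $\epsilon_N$-Nash equilibria, for all large $N$, with $\mathbb E\int_0^T|x^{(N)}-x_0|^2dt\to0$ if and only if $N^2\epsilon_N\to\infty$.*

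*Proof.* Take a constant $f>\kappa$ in (4.8). These profiles have $\mathcal V/v_N\to\kappa/f<1$ and $N^2v_N\epsilon\to f\kappa$. Letting $f\downarrow\kappa$ gives the upper bound in (4.9).

Conversely, if $\mathcal V(u^N)\le v_N$, the measures $\nu_{u^N}/v_N$ are weakly relatively compact. Every limit $\nu$ has mass at most one, so $\mathcal E(\nu)\ge\kappa^2$ by the Cauchy–Schwarz inequality. Theorem 4.2(i), applied along subsequences, gives the lower bound.

(i) Suppose that equilibria $u^N$ exist for infinitely many $N$. Put $v_N=\max(1,\mathcal V(u^N))$ for these $N$, and $v_N=1$ otherwise. Then $\epsilon_N^*(v_N)=0$ infinitely often, contradicting (4.9).

(ii) If $\mathcal V(u^N)\le v$ infinitely often, with $v>0$, then (4.9) gives $L\ge\kappa^2/v$.

(iii) Mean-square convergence implies $\mathcal V(u^N)\to0$. So (4.9) gives $\liminf N^2\epsilon_N\ge\kappa^2/v$ for every $v>0$. Conversely, suppose that $N^2\epsilon_N\to\infty$. Use (4.8) with $f\equiv\kappa$ and
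$$v_N=\max\{N^{-1/2},(N^2\epsilon_N)^{-1/2}\}.$$
The resulting profiles have variance tending to zero. Their Nash error is both $o(\epsilon_N)$ and $O(N^{-3/2})$. Now apply (3.6). ∎

The last theorem solves Problem 2.2.

**Theorem 4.4.** *Let Assumptions 2.1–2.4 hold, with $\kappa>0$ and $Nv_N\to\infty$. Let $u^N$ be any profiles with*
$$\limsup\mathcal V(u^N)/v_N\le1,\qquad\limsup N^2v_N\,\epsilon(u^N)\le\kappa^2.$$
*Then $X^N=(x^{(N)}-\mathbb Ex^{(N)})/\sqrt{v_N}$ converges in law in $L^2(0,T;\mathbb R^n)$ to the centered Gaussian process $X$ with*
$$\mathbb E\big[X(t)X(t')^\top\big]=\frac1\kappa\int_{\mathcal K}\sum_{s\in\mathcal T(S)}\kappa(s,S)\,\phi_{s,S}(t)\phi_{s,S}(t')^\top\mu(dS).\tag{4.10}$$
*In particular, if $v_N\equiv v$, then $x^{(N)}$ converges in law to $x_0+\sqrt v\,X$.*

*Moreover, fix $m$ and a centered square integrable real functional $F$ of a Brownian path. Then*
$$\Big(X^N,\ N^{-1/2}\sum_{j\le N}F(W_j),\ (W_1,\dots,W_m)\Big)$$
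*converges in law to a triple with independent components.*

Such profiles exist, by (4.8) with $f\equiv\kappa$.

*Proof.* Take $f\equiv\kappa$ in (4.6). By (3.10) and (4.7), the upper limit of the left side is at most $2\kappa^2=2\int f\,d\rho$. So the last term of (4.6) tends to zero. Together with (3.5) and (4.7), this gives $\mathbb E\|X^N-\hat X^N\|^2\to0$, where
$$\hat X^N(t)=\sqrt{\frac{\delta_N}N}\sum_j\int_0^tY_j(t,s)Z_j(s)\theta_j(s)dW_j(s).$$
It therefore suffices to treat $\hat X^N$, whose summands are independent.

For $\psi\in L^2(0,T;\mathbb R^n)$ we have $\langle\hat X^N,\psi\rangle=N^{-1/2}\sum_j\zeta_j$, where
$$\zeta_j=\int_0^Tk_j^\top\theta_jdW_j,\qquad k_j=\delta_N^{1/2}Z_j^\top b_j,\qquad b(s)=\int_s^TY(t,s)^\top\psi(t)dt.$$
By (4.2) with $\Psi=bb^\top$, its variance converges to $\mathbb E\langle X,\psi\rangle^2$. By (4.3), the $k_j$ are bounded in $L^2$ and tend to zero in $L^1$, uniformly in $j$.

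Assumption 2.2 makes $\{|\theta_1(s)|^2\}_{s\le T}$ uniformly integrable. Split $\theta_j$ according to whether $|\theta_j|\le L$. The first part of $\zeta_j$ has fourth moment at most $CL^4$, by the Burkholder–Davis–Gundy inequality. The second part has uniformly small second moment when $L$ is large. So the $\zeta_j^2$ are uniformly integrable in $(N,j)$, and Lindeberg's condition holds.

Write $F(W_j)=\int_0^T\beta_jdW_j$. Then
$$\mathbb E[\zeta_jF(W_j)]=\int_0^Tk_j^\top\,\mathbb E[\theta_1\beta_1]\,ds.$$
The function $\mathbb E[\theta_1\beta_1]$ lies in $L^2(0,T)$. Approximating it by bounded functions shows that this covariance tends to zero uniformly in $j$. The Lindeberg–Feller theorem and the Cramér–Wold device now give joint convergence of the finite-dimensional projections of $\hat X^N$ and of $N^{-1/2}\sum_jF(W_j)$, with independent Gaussian limits.

By (4.2) with $\Psi=\mathcal O$, we have $\mathbb E\|\hat X^N\|^2\to1=\mathbb E\|X\|^2$. For an orthonormal basis $(\psi_l)$, it follows that
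$$\lim_{L\to\infty}\limsup_{N\to\infty}\sum_{l>L}\mathbb E\langle\hat X^N,\psi_l\rangle^2=0.$$
This upgrades the convergence to $L^2(0,T;\mathbb R^n)$. Deleting the first $m$ summands changes both sums by $O(N^{-1/2})$ in $L^2$ and makes them independent of $W_1,\dots,W_m$. Finally, the claim for $v_N\equiv v$ follows from (3.6). ∎

**Remark 4.2.** On $[s,T]$, the mode $\phi_{s,S}$ is the first component of a solution of (2.3) with terminal value $(0,q_{s,S})$, where $q_{s,S}\neq0$. Hence $X(t)=\Phi_{12}(t,T)\mathfrak m(t)$, with $\alpha=0$, for a centered Gaussian process $\mathfrak m$ with independent increments. This is the common noise. It jumps at the atoms of $\rho$ and is continuous if $\rho$ has none. By Theorem 4.4, it is independent of the usual central limit fluctuations of the agents' noises.

## 5 Explicit examples

Let $n=k=2$ and $T=4$. Take $A=0$, $B=R=Q=I$, $G=\Gamma_0=0$ and $\eta_0=\eta_1=0$. Put
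$$E=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\Gamma_1=I-6E,\qquad\xi_i=\begin{pmatrix}0\\W_i(T)\end{pmatrix},\qquad S^\tau=\frac1{2(\tau^3-\tau)}\begin{pmatrix}1&1\\1&1\end{pmatrix},$$
where $\tau\in[2,3]$.

**The Riccati equations are globally solvable.** In [17], the equations for $\Sigma$ and $\Sigma+K$ take the form $\dot P=P\mathsf QP-I$, $P(T)=0$. Those for $\Pi$ and $\Pi+M$ take the form $\dot P=P^2-\mathsf Q$, $P(0)=0$. In each pair, $\mathsf Q$ is respectively
$$(1-\alpha)I+6\alpha E^\top\qquad\text{or}\qquad6(1-\alpha)E+36\alpha E^\top E.$$
Both matrices are triangular with nonnegative diagonal. The solutions are
$$\mathsf Q^{-1/2}\tanh\big((T-t)\mathsf Q^{1/2}\big)\qquad\text{and}\qquad-\mathsf Q^{1/2}\tanh\big(t\mathsf Q^{1/2}\big).$$
These are functions of $\mathsf Q$ that are analytic near $[0,\infty)$. So they exist on $[0,T]$ for every $N$, and also in the limit.

**The resonances.** For $\alpha=0$ and $b=T-t$,
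$$\Phi_{11}(T,t)=I+3b^2E,\qquad\Phi_{12}(T,t)=-(bI+b^3E),\qquad\Sigma+K=bI-2b^3E.$$
Thus Assumption 2.3 holds and $x_0=0$. By Proposition 3.1(i),
$$\det\Delta(t;0,S^\tau)=1-\frac{b^3-b}{\tau^3-\tau}.$$
The only resonance time is $s=4-\tau$, and it is simple.

Put $m=3\tau^2-1$. Before normalization, the null vectors and the mode are
$$\ell=(1,-m)^\top,\qquad r=(\tau-2\tau^3,\tau)^\top,\qquad Y(t,s)r=(b^3-mb,\ b)^\top.$$
Direct computation gives $\ell^\top\dot\Delta r=-2m$, $\ell^\top\Theta\ell=m^2$, and
$$r^\top\mathcal Or=\tfrac{68}{35}\tau^7-\tfrac85\tau^5+\tfrac23\tau^3,\qquad\ell^\top\mathcal M\ell=\tfrac{68}{35}\tau^7+\tfrac{16}5\tau^5-\tfrac43\tau^3.$$
After normalization, (2.6) becomes
$$\varkappa(\tau):=\kappa(4-\tau,S^\tau)=\frac{\pi(3\tau^2-1)}{4\sqrt2}\Big(\frac{102\tau^4-84\tau^2+35}{102\tau^4+168\tau^2-70}\Big)^{1/2}.$$

We compare three choices of weights. They share the same Riccati equations and the same mean field solution.

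**(a) No penalty.** If all $S_j=0$, then $\det\Delta(\cdot\,;0,0)\equiv1$. For large $N$ there is a unique Nash equilibrium, and its state average converges to $0$.

**(b) Equal weights.** If all $S_j=S^\tau$ with $\tau=2$, then $\rho=\kappa\delta_1$ with $\kappa=\varkappa(2)$. There is no Nash equilibrium for large $N$. For each $v>0$,
$$\epsilon_N^*(v)\sim\frac{11^5\pi^2}{71488}\cdot\frac1{N^2v}\approx\frac{22.23}{N^2v}.$$
The limit of the optimal state averages vanishes before $t=1$ and makes a Gaussian jump at $t=1$.

**(c) Dispersed weights.** Let $S_j=S^{\tau_j}$, with $(\tau_j)$ equidistributed in $[2,3]$. Then
$$\rho(ds)=\varkappa(4-s)1_{[1,2]}(s)ds,\qquad\kappa=\int_2^3\varkappa(\tau)d\tau.$$
By Theorem 4.2, a continuous variance density $\sigma^2>0$ on $[1,2]$ can be generated in the limit, and the least Nash error for doing so is
$$\frac{1+o(1)}{N^2}\int_1^2\frac{\varkappa(4-s)^2}{\sigma^2(s)}ds.$$
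For a fixed budget $v$, the state averages of all asymptotically optimal profiles converge in law to
$$t\mapsto\int_1^2\Big(\frac{v\,\varkappa(4-s)}\kappa\Big)^{1/2}\phi_{s,S^{4-s}}(t)\,d\widetilde W(s).$$
Here $\widetilde W$ is a Brownian motion independent of $W_1,W_2,\dots$.

## 6 Conclusion

The penalty on the martingale integrands can destroy the $N$-agent equilibria of a backward LQ game without affecting its Riccati equations or its mean field solution. Under Assumptions 2.1–2.4, one explicit measure $\rho$ describes the outcome. When $\rho\ne0$, it gives the sharp trade-off between Nash error and variance, the times at which variance must appear, and the law of the resulting common noise. For multiple zeros of $\det\Delta$ we have proved only the lower bound of Theorem 4.1. Sharp asymptotics in that case, and for state equations whose drift depends on $z$, remain open.
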